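# A Short Analysis of Huber Loss Minimization for Mean Estimation under User-level Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

User-level differential privacy hides all the samples that one person contributes. Zhao, Lai, Shen, Li, Wu and Liu showed that a noisy Huber loss minimizer provides this protection and estimates the mean accurately, even for heavy-tailed distributions. Their proof needs several sensitivity lemmas and, like the other proofs of this rate that we know, a sharp tail inequality for sums of random vectors. We give a proof that rests on two elementary facts. The first bounds the distance from a point to the minimizer by the gradient at that point, and controls both the sensitivity and the error. The second is a recursion for the expected excess of a sum over a threshold, obtained by leaving out one summand. It replaces the tail inequality. We recover the heavy-tailed rate with the same threshold, the same condition on the number of users and the same logarithmic factors. The results for bounded distributions and imbalanced users also follow. A few printed parameters and definitions need correction, and we identify each one.

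## 1 Introduction

Differential privacy (DP) [2] limits what a statistic can reveal about one record. When a person holds many records, it is natural to protect them together, which leads to user-level DP [3]. The basic task in this model is to estimate a mean in $\mathbb R^d$ from $n$ users with $m$ samples each.

Zhao et al. [1] minimize the total Huber loss [9] to the users' averages, and add Gaussian noise scaled to a smooth sensitivity [4]. Their main result, Theorems 1 and 3 of [1], says that this estimator is private and that, under a $p$-th moment bound, its mean squared error is at most
$$\frac1{mn}+\frac{d}{mn^2\epsilon^2}+\Big(\frac{d}{m^2n^2\epsilon^2}\Big)^{1-1/p}$$
up to logarithmic factors. The proof is long for two reasons. Firstly, the sensitivity is bounded in four lemmas, which integrate Hessians along paths and distinguish whether the replaced user is an outlier. Secondly, the bias is bounded by truncating the samples, applying the matrix Bernstein inequality, and summing the resulting tail bound over dyadic levels.

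In this paper we remove both sources of length. Around a cluster of users there is a ball on which the loss is strongly convex and which contains the minimizer. Inside this ball, the distance to the minimizer is bounded by the gradient. Evaluating the gradient at the minimizer of an adjacent dataset gives the sensitivity. Evaluating it at the true mean gives the error, in terms of an average of independent clipped vectors. We then bound the bias of that average directly, without first deriving a tail inequality.

Our contributions are the following.

- We prove privacy for balanced and imbalanced users by a single first-order argument.
- We prove the heavy-tailed bound of [1] using no probabilistic tools beyond independence and elementary moment inequalities, such as those of Markov and Jensen.
- We obtain both bounded-support theorems of [1] from one application of McDiarmid's inequality.

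Theorems 1–5 carry the same numbers as in [1]. The estimator and the rates are due to [1], and no lemma of that paper is used.

## 2 Related Work

**User-level DP.** Levy et al. [3] introduced a two-stage estimator for concentrated data. Agarwal et al. [5] treat directional moment bounds, using a non-uniform Berry–Esseen theorem and a new multivariate tail bound. Lowy [6] attains the optimal rate under norm moments, up to logarithms, with only $\tilde O(1/\epsilon)$ users. This requirement is weaker than that of [1], and we do not reprove it. That proof concerns a different estimator, and relies on FriendlyCore [8] and on a Fuk–Nagaev inequality [7]. As in [6], we count outliers with Chebyshev's inequality.

**Stability of M-estimators.** Deriving sensitivity from strong convexity is standard [10], and local versions are developed in [11]. Local strong convexity also underlies the lemmas of [1]. The closest argument to our Lemmas 2 and 3 is that of Cen, Wang and Cho [12], who confine the Huber minimizers of two adjacent lists to a common ball and then compare them. Controlling a Huber estimator by a sum of influence functions is the approach of Mathieu [13].

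**Stein's method.** The leave-one-out identity in Lemma 4 comes from Stein's method [14], which Chatterjee [15] adapted to concentration. Chen and Fang [16] use test functions built from the projection onto a convex set. Arratia and Baxendale [17] iterate a one-step inequality to bound tails. Our proof combines these devices: when the test function is the part of a vector removed by clipping, the identity becomes a recursion for the quantity that bounds the bias.

## 3 Preliminaries

A dataset $\mathcal D=(D_1,\dots,D_n)$ has $n\ge2$ users. User $i$ holds $m_i$ points of $\mathbb R^d$, and the sizes $m_i$ are public. Let $d_H(\mathcal D,\mathcal D')$ count the users on which two datasets differ. The datasets are *adjacent* if this count is one.

**Definition 1** (User-level DP [2, 3]). An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathrm P(\mathcal A(\mathcal D)\in O)\le e^\epsilon\,\mathrm P(\mathcal A(\mathcal D')\in O)+\delta$ for all adjacent $\mathcal D,\mathcal D'$ and all measurable $O$.

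**Definition 2** (Smooth sensitivity [4]). Let $LS_f(\mathcal D)$ be the supremum of $\|f(\mathcal D)-f(\mathcal D')\|$ over $\mathcal D'$ adjacent to $\mathcal D$. A positive function $S$ is a $\beta$-smooth sensitivity of $f$ if $S\ge LS_f$ and $S(\mathcal D)\le e^\beta S(\mathcal D')$ for all adjacent pairs.

We work in the usual range $0<\epsilon\le1$, $0<\delta\le1/2$, and set
$$\alpha=\frac{\epsilon}{5\sqrt{2\ln(2/\delta)}},\qquad \beta=\frac{\epsilon}{4(d+\ln(2/\delta))}.\tag{1}$$

**Lemma 1** ([4]). *If $S$ is a $\beta$-smooth sensitivity of $f$ and $z\sim\mathcal N(0,I)$, then $f(\mathcal D)+S(\mathcal D)z/\alpha$ is $(\epsilon,\delta)$-DP.*

This known fact is also the starting point of [1]. Appendix G verifies its constants.

**Notations.** The norm is Euclidean and $x_+=\max(x,0)$. Unless stated otherwise, $\lesssim$ hides a factor depending only on the tuning constant $C_T$. The map $\operatorname{Clip}(x,t)=x\min(1,t/\|x\|)$ is the projection onto the ball of radius $t$. Every projection $P$ onto a closed convex set satisfies $\langle Px-Py,x-y\rangle\ge\|Px-Py\|^2$. Hence $P$ is monotone, and both $P$ and $I-P$ are 1-Lipschitz.

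## 4 The Method

We recall the estimator of [1] in a form that covers both of its versions. Fix weights $w_i>0$ with sum one, thresholds $T_i>0$ and a radius $R>0$. Let $y_i$ be the average of $D_i$. Put $\phi_T(x)=\|x\|^2/2$ for $\|x\|\le T$, and $\phi_T(x)=T\|x\|-T^2/2$ otherwise. The loss and its gradient are
$$F_{\mathcal D}(s)=\sum_i w_i\phi_{T_i}(s-y_i),\qquad \nabla F_{\mathcal D}(s)=\sum_i w_i\operatorname{Clip}(s-y_i,T_i).\tag{2}$$
The loss is convex and coercive. Let $\hat\mu_0(\mathcal D)$ be a minimizer, chosen by any fixed measurable rule. The output is
$$\hat\mu(\mathcal D)=\operatorname{Clip}(\hat\mu_0(\mathcal D),R)+S(\mathcal D)z/\alpha,\qquad z\sim\mathcal N(0,I).\tag{3}$$
We write $LS$ for the local sensitivity of the first term.

To define $S$, let $w(J)=\sum_{i\in J}w_i$, $\bar y=\sum_iw_iy_i$ and $Z_i=\|y_i-\bar y\|$. For $0\le k<n$, put
$$\lambda=\max_iw_iT_i,\qquad \kappa_k=\min_{|J|\le k}(1-w(J)),\qquad h(\mathcal D,k)=\max_{|J|\le k}\frac{\sum_{i\in J}w_i(T_i+Z_i)}{1-w(J)}.$$
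Call $\mathcal D$ *$k$-stable* if $h(\mathcal D,k)<\min_i(T_i-Z_i)$.

**Definition 3.** Fix an integer $0\le k_0<n$, a family $\mathcal C$ of $k_0$-stable datasets, and $\iota\in\{0,1\}$. Let $\Delta(\mathcal D)$ be the Hamming distance from $\mathcal D$ to $\mathcal C$, which is infinite if $\mathcal C$ is empty. Let
$$g(j)=\min\{2\lambda/\kappa_{j+\iota},\,2R\}\ \text{ for } j<k_0,\qquad g(j)=2R\ \text{ for } j\ge k_0 .$$
Set $G(\mathcal D,k)=g(\Delta(\mathcal D)+k)$, except that $G(\mathcal D,0)=\min\{h(\mathcal D,1),2R\}$ when $\mathcal D$ is 1-stable. Finally,
$$S(\mathcal D)=\max_{k\ge0}e^{-\beta k}G(\mathcal D,k).$$

All the error bounds use parameters with
$$4k_0\lambda\le\min_iT_i.\tag{4}$$
This gives $k_0w_i\le1/4$ for all $i$, so $\kappa_{k_0}\ge3/4$. Two consequences follow. Firstly,
$$Z_i<T_i/2\ \text{ for all } i\quad\Longrightarrow\quad\mathcal D\text{ is $k_0$-stable},\tag{5}$$
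since then $h(\mathcal D,k_0)\le\frac43\cdot\frac32k_0\lambda\le\min_iT_i/2$. Secondly, separating the terms with $\Delta+k<k_0$ from the others, and using $G(\mathcal D,k)\le g(\Delta+k)$ from Appendix C,
$$S(\mathcal D)\le\max\big\{8\lambda/3,\ 2Re^{-\beta(k_0-\Delta(\mathcal D))}\big\}.\tag{6}$$

**Remark 1.** The description above corrects [1] in three places.

1. For $d=1$, [1] prints $\alpha=\epsilon/\sqrt{\ln(1/\delta)}$ and $\beta=\epsilon/(2\ln(1/\delta))$. With these values the estimator is not private for small $\delta$ (Appendix G). We therefore use (1), the pair that [1] gives for $d>1$, in every dimension. Our error bounds use only $\beta\le\epsilon/(4d)$ and $1\le\alpha^{-2}\lesssim\epsilon^{-2}\ln(1/\delta)$, so they also hold for the printed pair when $\delta\le e^{-2}$.
2. We cap $G$ at $2R$, a bound that the privacy proof in [1] assumes tacitly. For balanced users the cap has no effect unless $T>3nR/4$.
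3. For imbalanced users, $h$ is a maximum over all $J$, as in the appendix of [1], whereas its main text displays only the last $k$ users. As in the balanced case, both sides of the stability condition refer to the same dataset, the inequality is strict, and the exceptional value of $G$ applies only at $k=0$.

## 5 Analysis: Balanced Users

Here $m_i=m$, $w_i=1/n$ and $T_i=T$. Write $Z=\max_iZ_i$ and take
$$k_0=\lfloor n/4\rfloor,\qquad \mathcal C=\{\mathcal D:Z<T/2\},\qquad\iota=0 .$$
Then $\lambda=T/n$ and (4) holds, so $\mathcal C$ is admissible by (5). We have $2\lambda/\kappa_j=2T/(n-j)$ and $h(\mathcal D,1)=(T+Z)/(n-1)$, and 1-stability means $Z<(1-2/n)T$. Thus Definition 3 gives the noise scale of [1, Definition 5].

We state the two deterministic lemmas for arbitrary weights and thresholds, so that Section 6 can reuse them.

**Lemma 2.** *Let $B$ be the closed ball with center $c$ and radius $\rho>0$. Suppose that $\|y_i-c\|+\rho\le T_i$ for all $i$ outside a set $J$, and let $\kappa=1-w(J)$. If $\|\nabla F_{\mathcal D}(c)\|<\kappa\rho$, then $\hat\mu_0(\mathcal D)\in B$ and*
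$$\|\hat\mu_0(\mathcal D)-s\|\le\|\nabla F_{\mathcal D}(s)\|/\kappa\qquad\text{for all } s\in B.\tag{7}$$

The proof is in Appendix A. The users outside $J$ contribute exact quadratics on $B$, and the others contribute convex functions.

**Lemma 3.** *Let $\mathcal D^*$ be $k$-stable.*

*(a) $\hat\mu_0(\mathcal D^*)=\bar y(\mathcal D^*)$. If $k\ge1$, then $LS(\mathcal D^*)\le h(\mathcal D^*,1)$.*

*(b) If $d_H(\mathcal D,\mathcal D^*)=j<k$, then $LS(\mathcal D)\le2\lambda/\kappa_j$.*

This replaces Lemmas 1–4 of [1], and is proved in Appendix B. One ball serves every dataset within distance $k$ of $\mathcal D^*$, so it does not matter which user is replaced.

**Theorem 1.** *For balanced users, the estimator (3) is $(\epsilon,\delta)$-DP.*

The proof is in Appendix C. In the error bounds, all samples are independent copies of a random vector $X$ with mean $\mu$, and we write $Y_i,\bar Y$ for $y_i,\bar y$. Since $z$ is centered and independent of the data,
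$$\mathbb E\|\hat\mu-\mu\|^2=\mathbb E\|\operatorname{Clip}(\hat\mu_0,R)-\mu\|^2+\frac d{\alpha^2}\,\mathbb E S(\mathcal D)^2.\tag{8}$$

### 5.1 Bounded Support

**Assumption 1.** $\|X\|\le R$ almost surely.

**Theorem 2.** *Let $T=C_TR\sqrt{L/m}$ with $C_T\ge5$ and $L\ge\ln(mn^3)$. If $n>(4/\beta)\ln(nR/T)$, then under Assumption 1,*
$$\mathbb E\|\hat\mu-\mu\|^2\lesssim\frac{R^2}{mn}+\frac{dR^2L}{mn^2\epsilon^2}\ln\frac1\delta .$$

The proof is in Appendix D. Taking $L=\ln(mn^3(d+1))$ gives the rate stated in [1]. The threshold printed there has this logarithm outside the square root. Theorem 2 covers that choice too, with the logarithm squared. The square is then unavoidable, because $S\ge\min\{T/n,2R\}$ on every dataset.

### 5.2 Unbounded Support

**Assumption 2.** $\|\mu\|\le R$, and $\mathbb E\|X-a\|^p\le M_p$ for some $p\ge2$ and some point $a$.

The assumption in [1] is worded for $a=\mu$ and displayed for $a=0$. Ours includes both.

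**Theorem 3.** *Let $\nu=\sqrt d/(n\epsilon)$ and $L=\ln(3(d+1)/\nu)>0$, and let*
$$T=C_T\max\Big\{\sqrt{L/m},\ 2(3m)^{\frac1p-1}\nu^{-\frac1p}L\Big\},\qquad C_T>8M_p^{1/p}.\tag{9}$$
*If $n>8\big(1+\frac1\beta\ln\frac n{2T}\big)$, then under Assumption 2,*
$$\mathbb E\|\hat\mu-\mu\|^2\lesssim\frac1{mn}+\left[\frac{d\ln(nd)}{mn^2\epsilon^2}+\Big(\frac d{m^2n^2\epsilon^2}\Big)^{1-\frac1p}\ln^2(nd)\right]\ln\frac1\delta .\tag{10}$$
*The implied constant is an absolute multiple of $(1+R^2)C_T^2$.*

The condition $L>0$ only makes (9) meaningful, and $R$ and $M_p$ are treated as constants in [1] as well. The proof is in Appendix F. Its idea is to take $s=\mu$ in (7). The gradient there is an average of independent clipped vectors, whose bias is at most $\mathbb E(\|Y_1-\mu\|-T)_+$. The next lemma controls this quantity.

**Lemma 4.** *Let $\xi_1,\dots,\xi_m$ be independent centered random vectors with $\sum_j\mathbb E\|\xi_j\|^2\le V$ and $\sum_j\mathbb E\|\xi_j\|^p\le A$, where $p\ge2$. For real $t$, let $b(t)=\mathbb E(\|\sum_j\xi_j\|-t)_+$. Then for all $t,r>0$,*
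$$t\,b(t)\le\frac Vr\,b(t-2r)+Ar^{2-p}.\tag{11}$$

The proof is in Appendix E.

**Remark 2.** The two terms of (11) explain the two entries of (9). Take about $L$ steps of length about $T/L$. Each step shrinks $b$ by a constant factor once $T$ is a large enough multiple of $\sqrt{VL}$. The additive terms total $O(\nu T)$ once the step length exceeds $(A/\nu)^{1/p}$.

## 6 Analysis: Imbalanced Users

Now the sizes $m_i$ are arbitrary, with sum $N$. Let $\mathcal C$ consist of all $k_0$-stable datasets, and take $\iota=1$. For increasing weights, $\kappa_j=\sum_{i\le n-j}w_i$, so this is [1, Definition 6] read as in Remark 1.

**Theorem 4.** *For any weights, any thresholds and any $0\le k_0<n$, the estimator (3) is $(\epsilon,\delta)$-DP.*

Appendix C proves this together with Theorem 1.

**Assumption 3.** For some $\gamma\ge1$, the users with $m_i>\gamma N/n$ hold at most $N/2$ samples in total.

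**Theorem 5.** *Let $\tilde m_i=\min\{m_i,\gamma N/n\}$, $w_i=\tilde m_i/\sum_j\tilde m_j$ and $k_0=\lfloor n/(8\gamma)\rfloor$. Let $T_i=C_TR\sqrt{\ln(Nn^2(d+1))/\tilde m_i}$ with $C_T\ge5$. If $n>8\gamma\big(1+\frac1{2\beta}\ln(Nn)\big)$, then under Assumptions 1 and 3,*
$$\mathbb E\|\hat\mu-\mu\|^2\lesssim\frac{R^2}N+\frac{dR^2\gamma}{Nn\epsilon^2}\ln(Nnd)\ln\frac1\delta .$$

The proof is in Appendix D. This implies the statement in [1], which has $\ln^2(Nnd)$ and requires $C_T>16\sqrt{2/3}$.

## 7 Conclusion

The privacy and the heavy-tailed accuracy of the Huber estimator follow from the gradient bound (7) and the recursion (11). Both are consequences of the fact that clipping is a projection. The recursion does not involve the dimension or the estimator, so it may also shorten other analyses of clipped averages.

**Limitations:** (1) We keep the mechanism of [1], and with it the need for about $d/\epsilon$ users and a known bound on $\|\mu\|$. The different estimator of [6] avoids both. (2) We assume exact minimization and do not study the cost of computing $\Delta$.

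## Appendix A. Proof of Lemma 2

Write $F=F_{\mathcal D}$. On $B$, the terms of $\nabla F$ with $i\notin J$ equal $w_i(s-y_i)$, and the remaining terms are monotone. Hence
$$\langle\nabla F(s)-\nabla F(s'),s-s'\rangle\ge\kappa\|s-s'\|^2\qquad\text{for } s,s'\in B.\tag{12}$$
Suppose $\hat\mu_0\notin B$, and let $s$ be the point where the segment from $c$ to $\hat\mu_0$ leaves $B$. Monotonicity of $\nabla F$, followed by (12) with $s'=c$, gives
$$0=\langle\nabla F(\hat\mu_0),s-c\rangle\ge\langle\nabla F(s),s-c\rangle\ge\kappa\rho^2-\rho\|\nabla F(c)\|>0,$$
a contradiction. So $\hat\mu_0\in B$. Now (12) with $s'=\hat\mu_0$ and the Cauchy–Schwarz inequality give (7). ∎

## Appendix B. Proof of Lemma 3

Let $B$ have center $c=\bar y(\mathcal D^*)$ and radius $\rho=\min_i(T_i-Z_i(\mathcal D^*))>0$. No term of $\nabla F_{\mathcal D^*}(c)$ is clipped, so this gradient is zero. If $\mathcal D$ differs from $\mathcal D^*$ on a set $J$ of size $j\le k$, and $\kappa=1-w(J)$, then
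$$\|\nabla F_{\mathcal D}(c)\|\le\sum_{i\in J}w_i\big(T_i+Z_i(\mathcal D^*)\big)\le\kappa\,h(\mathcal D^*,j)<\kappa\rho .$$
Thus Lemma 2 applies to every such $\mathcal D$, with the same ball $B$.

Taking $s=c$ in (7) gives $\|\hat\mu_0(\mathcal D)-c\|\le h(\mathcal D^*,j)$. The cases $j=0$ and $j=1$ prove (a), since the final clipping does not increase distances.

If $j<k$ and $\mathcal D'$ is adjacent to $\mathcal D$, then $\mathcal D'$ is also within distance $k$ of $\mathcal D^*$, so $s=\hat\mu_0(\mathcal D')\in B$. The two gradients differ in one term, so
$$\|\nabla F_{\mathcal D}(s)\|=\|\nabla F_{\mathcal D}(s)-\nabla F_{\mathcal D'}(s)\|\le2\lambda .$$
Now (7) proves (b). ∎

## Appendix C. Proof of Theorems 1 and 4

By Lemma 1, it suffices to show that every $S$ in Definition 3 is a $\beta$-smooth sensitivity.

Lemma 3 and the trivial bound $LS\le2R$ give $LS(\mathcal D)\le G(\mathcal D,0)\le S(\mathcal D)$. Here (a) is applied to $\mathcal D$ if it is 1-stable. Otherwise, if $\Delta(\mathcal D)<k_0$, (b) is applied to a nearest member of $\mathcal C$.

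Next, $G(\mathcal D,k)\le g(\Delta(\mathcal D)+k)$ holds in the exceptional case too. Indeed, if $\mathcal D$ is 1-stable and user $u$ attains $h=h(\mathcal D,1)$, then
$$h=w_u(T_u+Z_u+h)<2w_uT_u\le2\lambda .$$
The function $g$ is nondecreasing, and $\Delta(\mathcal D)\le\Delta(\mathcal D')+1$ for adjacent datasets. Therefore
$$G(\mathcal D,k)\le g(\Delta(\mathcal D')+k+1)=G(\mathcal D',k+1).$$
Multiplying by $e^{-\beta k}$ and maximizing over $k$ gives $S(\mathcal D)\le e^\beta S(\mathcal D')$. ∎

## Appendix D. Proof of Theorems 2 and 5

We use McDiarmid's inequality [18]. If $H$ is a function of independent variables, and changing the $l$-th variable changes $H$ by at most $c_l$, then $\mathrm P(H\ge\mathbb EH+t)\le\exp(-2t^2/\sum_lc_l^2)$ for $t>0$.

Both theorems have $w_i=\tilde m_i/\tilde N$ and $T_i=C_TR\sqrt{L/\tilde m_i}$, where $\tilde m_i\le m_i$, $\tilde N=\sum_i\tilde m_i$ and $L\ge1$. In Theorem 2, $\tilde m_i=m$ and (4) was checked in Section 5. In Theorem 5, $L=\ln(Nn^2(d+1))$ and Assumption 3 gives $\tilde N\ge N/2$. Hence
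$$\lambda\le2C_TR\sqrt{\frac{\gamma L}{Nn}}\le\frac{2\gamma}n\min_iT_i,\tag{13}$$
and (4) holds again.

Fix $i$ and write $Y_i-\bar Y=\sum_ja_j(Y_j-\mu)$ with $a_j=\mathbf 1(j=i)-w_j$. Then
$$\sum_j\frac{a_j^2}{m_j}\le\sum_j\frac{a_j^2}{\tilde m_j}=\frac1{\tilde m_i}-\frac1{\tilde N}.$$
So $\mathbb EZ_i\le R/\sqrt{\tilde m_i}$. One sample of user $j$ changes $Z_i$ by at most $2R|a_j|/m_j$, so $\sum_lc_l^2\le4R^2/\tilde m_i$. Taking $t=\frac32R\sqrt{L/\tilde m_i}$ gives $\mathrm P(Z_i\ge T_i/2)\le e^{-L}$.

Outside an event of probability $ne^{-L}$, we therefore have $\mathcal D\in\mathcal C$, using (5) in the imbalanced case. Then $\Delta=0$, and $\hat\mu_0=\bar Y$ by Lemma 3(a). On the exceptional event, both $S$ and the error before noise are at most $2R$. Also $\mathbb E\|\bar Y-\mu\|^2\le R^2\sum_jw_j^2/m_j\le R^2/\tilde N$. By (6) and (8),
$$\mathbb E\|\hat\mu-\mu\|^2\lesssim\frac{R^2}{\tilde N}+\frac{d\ln(1/\delta)}{\epsilon^2}\Big(\lambda^2+R^2e^{-2\beta k_0}+R^2ne^{-L}\Big).$$

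In Theorem 2, $\lambda=T/n$ and $ne^{-L}\le1/(mn^2)$, and the condition on $n$ gives $Re^{-\beta k_0}\le e^\beta T/n$. In Theorem 5, $\lambda$ is bounded by (13), and both $ne^{-L}$ and $e^{-2\beta k_0}$ are at most $1/(Nn)$. Substituting proves the two bounds. ∎

## Appendix E. Proof of Lemma 4

Let $\Sigma=\sum_j\xi_j$, $\Sigma_j=\Sigma-\xi_j$ and $f(x)=x-\operatorname{Clip}(x,t)$. Then
$$\langle x,f(x)\rangle=\|x\|(\|x\|-t)_+\ge t(\|x\|-t)_+ .$$
Since $\xi_j$ is centered and independent of $\Sigma_j$,
$$t\,b(t)\le\mathbb E\langle\Sigma,f(\Sigma)\rangle=\sum_j\mathbb E\langle\xi_j,f(\Sigma)-f(\Sigma_j)\rangle .$$
The $j$-th inner product is at most $\|\xi_j\|^2$, because $f$ is 1-Lipschitz. It vanishes if $\|\xi_j\|\le r$ and $\|\Sigma_j\|\le t-r$, because $f$ is then zero at both points. Using independence again,
$$t\,b(t)\le\sum_j\mathbb E\|\xi_j\|^2\ \mathrm P(\|\Sigma_j\|>t-r)+\sum_j\mathbb E\big[\|\xi_j\|^2\mathbf 1(\|\xi_j\|>r)\big].$$
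The second sum is at most $Ar^{2-p}$. For the first, note that $\Sigma_j=\mathbb E[\Sigma\mid\Sigma_j]$ and that $x\mapsto(\|x\|-t+2r)_+$ is convex. The inequalities of Markov and Jensen give
$$r\,\mathrm P(\|\Sigma_j\|>t-r)\le\mathbb E(\|\Sigma_j\|-t+2r)_+\le b(t-2r).$$
This proves (11). ∎

## Appendix F. Proof of Theorem 3

Assumption 2 gives $\mathbb E\|X-\mu\|^2\le\mathbb E\|X-a\|^2\le M_p^{2/p}$. Since $\|\mu-a\|\le M_p^{1/p}$, it also gives $\mathbb E\|X-\mu\|^p\le2^pM_p$. Thus $Y_1-\mu$ is a sum as in Lemma 4, with $V=M_p^{2/p}/m$ and $A=2^pM_pm^{1-p}$. By (9),
$$T^2\ge64VL,\qquad T\ge2L(A/\nu)^{1/p}.\tag{14}$$

Let $J=\{i:\|Y_i-\mu\|\ge T/4\}$, $K=|J|$ and $U=2Re^{-\beta(k_0-K)}$. We claim that every dataset satisfies
$$S(\mathcal D)\le\max\Big\{\frac{8T}{3n},U\Big\},\qquad\|\operatorname{Clip}(\hat\mu_0,R)-\mu\|\le\max\Big\{\frac43\|\nabla F_{\mathcal D}(\mu)\|,U\Big\}.\tag{15}$$
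Moving the users in $J$ to $\mu$ produces a member of $\mathcal C$. So $\Delta\le K$, and (6) gives the first inequality. The second is trivial if $K>k_0$, since then $U\ge2R$. If $K\le k_0$, then
$$\|\nabla F_{\mathcal D}(\mu)\|\le\frac T4+\frac{KT}n\le\frac T2<\frac34\cdot\frac{3T}4 .$$
Lemma 2 applies with $c=s=\mu$, $\rho=3T/4$ and $\kappa\ge3/4$. Clipping to radius $R$ does not increase the distance to $\mu$, so (15) follows. It remains to bound two second moments.

**Bound of $\mathbb EU^2$.** The count $K$ is binomial, with success probability $q\le16V/T^2\le1/(4L)$ by Chebyshev's inequality. As $\beta\le1/4$,
$$\mathbb Ee^{2\beta K}=\big(1+q(e^{2\beta}-1)\big)^n\le e^{3\beta nq}.$$
If $\nu\le1/4$, then $L>3$ and $q\le1/12$. If $\nu>1/4$, then $\beta n\le n\epsilon/(4d)<1$. In both cases $3\beta nq\le\beta n/4+3$. Using $k_0\ge n/4-1$ and then the condition on $n$,
$$\mathbb EU^2\le4e^3R^2e^{-2\beta(n/8-1)}\le16e^3R^2T^2/n^2.\tag{16}$$

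**Bound of $\mathbb E\|\nabla F_{\mathcal D}(\mu)\|^2$.** By (2), this gradient is the average of $n$ independent copies of $\operatorname{Clip}(\mu-Y_1,T)$. That vector has second moment at most $V$, and lies at distance $(\|Y_1-\mu\|-T)_+$ from the centered vector $\mu-Y_1$. Hence
$$\mathbb E\|\nabla F_{\mathcal D}(\mu)\|^2\le V/n+b(T)^2.\tag{17}$$

Let $r=T/(2L)$ and $k=\lfloor L/2\rfloor$. By (14), $Ar^{2-p}\le\nu r^2$. If $k\ge1$, then $r\le T/4$, and Lemma 4 and (14) give
$$b(t)\le\tfrac1{16}\,b(t-2r)+\tfrac18\nu T\qquad\text{for } t\ge T/2 .$$
Apply this $k$ times starting from $t=T$, which is allowed because $2kr\le T/2$. Since $b\le\sqrt V$ on $[0,\infty)$ and $16^{-k}\le e^{2-L}\le2\nu$, we obtain, also when $k=0$,
$$b(T)\le16^{-k}\sqrt V+\nu T\le2\nu\sqrt V+\nu T.\tag{18}$$

**Combining the bounds.** By (1), $d/\alpha^2=50n^2\nu^2\ln(2/\delta)\ge1$. Substituting (15)–(18) into (8) gives, with an absolute constant,
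$$\mathbb E\|\hat\mu-\mu\|^2\lesssim\frac Vn+\nu^2V+(1+R^2)\,\nu^2T^2\ln\frac1\delta .$$
Finally, $V\le C_T^2/m$, and (9) gives
$$\nu^2T^2\le C_T^2\left[\frac{\nu^2L}m+4\Big(\frac{\nu^2}{m^2}\Big)^{1-\frac1p}L^2\right].$$
Since $\nu^2=d/(n^2\epsilon^2)$ and $L\le\ln(6nd)\le4\ln(nd)$, this is (10). ∎

## Appendix G. The Gaussian Constants

**Proof of Lemma 1.** Take adjacent $\mathcal D,\mathcal D'$. Put $\ell=\ln(2/\delta)$, $u=\ln(S(\mathcal D)/S(\mathcal D'))$ and $v=\alpha(f(\mathcal D)-f(\mathcal D'))/S(\mathcal D')$. Then $|u|\le\beta<0.11$ and $\|v\|\le\alpha$. At the point $f(\mathcal D)+S(\mathcal D)z/\alpha$, the logarithm of the ratio of the two output densities is
$$-du+\tfrac12(e^{2u}-1)\|z\|^2+e^u\langle z,v\rangle+\tfrac12\|v\|^2 .$$
Since $\mathbb Ee^{0.4\|z\|^2}=5^{d/2}\le e^{1.2d}$, the event $\|z\|^2>3d+2.5\ell$ has probability at most $e^{-\ell}=\delta/2$. So does the event $\langle z,v\rangle>\alpha\sqrt{2\ell}=\epsilon/5$.

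Outside these events, the first two terms total at most $d\beta\le\epsilon/4$ if $u\le0$. If $u>0$, they total at most $u(-d+1.2(3d+2.5\ell))\le3\epsilon/4$. The last two terms total at most $0.23\epsilon+0.01\epsilon$. The density ratio is thus at most $e^\epsilon$ with probability at least $1-\delta$, which implies $(\epsilon,\delta)$-DP. ∎

**Failure of the printed pair for $d=1$.** Fix $\epsilon,T,R$, and take balanced users with $y_1=\dots=y_{n-1}=0$ and $y_n=\pm3T$. These two adjacent datasets have minimizers $\pm T/(n-1)$. Both have $\Delta=1$, and neither is 1-stable. For any $\delta$ and all sufficiently large $n$, both have $S=2T/(n-1)$.

The outputs are then Gaussians of equal variance whose means are $\alpha$ standard deviations apart, so the log density ratio is $\mathcal N(\alpha^2/2,\alpha^2)$. With $\alpha=\epsilon/\sqrt{\ln(1/\delta)}$, it exceeds $1.2\epsilon$ with probability $\delta^{0.72+o(1)}$ as $\delta\to0$. Definition 1 would bound this probability by $\delta/(1-e^{-0.2\epsilon})$, which is smaller when $\delta$ is small.
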